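# Testing simplicity of eigenvalues in mixtures with varying concentrations: the least favorable distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** Standard inference on the principal components of a subpopulation requires simple eigenvalues. This paper studies the minimum distance test of the null hypothesis that some eigenvalue from a given list is multiple. In a mixture with varying concentrations the other subpopulations shape the estimation error, and the classical $\chi^2_2$ calibration can fail even for Gaussian components. In dimension $d\ge3$, for Gaussian errors with arbitrary nonsingular covariance, the least favorable distribution of the statistic is shown to be exactly $\frac12\chi^2_{d-1}+\frac12\chi^2_d$. This gives a test of uniform asymptotic level for mixtures of fixed dimension with a regular design, bounded moments of order above four and nondegenerate asymptotic covariance. Suitable mixtures of three Gaussian components come arbitrarily close to the bound.

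**Keywords** Mixture with varying concentrations, principal components, multiple eigenvalue, minimum distance test, least favorable distribution, Gaussian localization

**2010 MSC** 62H15, 62H25, 60E15

## 1 Introduction

A principal component (PC) direction is identified only if its eigenvalue is simple. Tests for equality of eigenvalues go back at least to Anderson [1]; see [20] for local alternatives and [5] for elliptical samples. For a double eigenvalue separated from the rest of the spectrum, the usual statistics have a $\chi^2_2$ limit.

In a mixture with varying concentrations (MVC) each observation comes from one of several subpopulations, with known probabilities that depend on the observation [16]. Sugakova and Maiboroda [19] estimated the PCs of one subpopulation and proved asymptotic normality when the spectrum is simple. Their intervals lose coverage at a triple eigenvalue, and they asked whether simplicity can be confirmed by a test whose null hypothesis is a multiple eigenvalue.

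The natural statistic is the squared Mahalanobis distance from the estimated covariance matrix to the null set. A conservative critical value for it is easy to find. We ask for the exact one: *how large can the other subpopulations make this statistic under the null hypothesis?* In a homogeneous Gaussian sample the covariance matrix determines the law of its own estimation error. In a mixture this link is lost.

Let the observations have dimension $d\ge3$. For Gaussian errors we show that the supremum of the tail probability, over all null matrices and all nonsingular error covariances, is

$$\tfrac12\mathsf P\{\chi^2_{d-1}>t\}+\tfrac12\mathsf P\{\chi^2_d>t\}$$

for every $t>0$. The answer is the same whether one eigenvalue or the whole spectrum is tested. Under the conditions of Section 3 it is a uniform asymptotic bound for MVC data, and it is approached by Gaussian mixtures with suitably chosen concentrations.

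Singular points of a null set are known to invalidate chi-square approximations [6]. The uniform bounds of [3] rely on bounded curvature, which our null set does not have. For the whole spectrum, projection on a linear subspace of the null set gives the bound $\chi^2_{2d-2}$, with about twice the correct number of degrees of freedom. The distribution above is familiar from tests involving convex cones in $\mathbb R^d$ [15, 18]. Here it arises for a nonconvex set of codimension two in a space of dimension $d(d+1)/2$.

The proof has two ingredients. The first lowers the rank of the error covariance while keeping the mean in the null set. This idea is due to Klartag [14], who applied Eldan's stochastic localization [8] to complex-analytic sets. We carry it out for a real singular set by an extremal argument. The second is topological: an eigenvalue that is simple on the boundary of a $d$-dimensional ellipsoid of matrices is simple inside it. For linear spaces of matrices, statements of this kind are due to Friedland and Loewy [9]; see also [10].

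Sections 2 and 3 introduce the statistic and the model. Section 4 studies the null set, and Section 5 finds the least favorable distribution. Tests for mixtures are constructed in Section 6. Numerical values and remaining questions follow in Sections 7 and 8. A result on power is proved in the Appendix.

## 2 Multiple eigenvalues and the classical test

Let $\mathbb S_d$, $d\ge2$, be the space of real symmetric $d\times d$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}AB$ and norm $|A|$. Let $I$ be the unit matrix and $\lambda_1(A)\ge\dots\ge\lambda_d(A)$ the eigenvalues of $A$. For a nonempty set $J\subseteq\{1,\dots,d\}$ put

$$g_l(A)=\min_{i\ne l}|\lambda_i(A)-\lambda_l(A)|,\qquad \Delta_l=\{A:g_l(A)=0\},\qquad \Delta_J=\bigcup_{l\in J}\Delta_l .$$

These sets are closed. They are invariant under orthogonal conjugation, multiplication by positive numbers and addition of multiples of $I$. Moreover,

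$$\min_{B\in\Delta_l}|A-B|=g_l(A)/\sqrt2. \tag{1}$$

For the upper bound, replace $\lambda_l(A)$ and its nearest neighbor by their mean. The lower bound follows from the Hoffman–Wielandt inequality.

For a covariance operator $V\ge0$ on $\mathbb S_d$ define

$$\rho_J(A;V)=\inf\{|X|:\ A-V^{1/2}X\in\Delta_J\}\in[0,\infty],$$

and write $\rho_l$ when $J=\{l\}$. For $V>0$ this is the distance from $A$ to $\Delta_J$ in the norm $\|X\|_V=\langle X,V^{-1}X\rangle^{1/2}$. If one observes $H+Z$ with $Z\sim N(0,V)$, then $\rho_J^2(H+Z;V)$ is the likelihood ratio statistic for the hypothesis $H\in\Delta_J$. Put

$$P_J(t;H,V)=\mathsf P\{\rho_J^2(H+Z;V)>t\}.$$

Since $\Delta_J$ is closed, $\rho_J$ is lower semicontinuous in $(A,V)$. Writing $Z=V^{1/2}\zeta$ with standard normal $\zeta$ and applying Fatou's lemma, we see that *$P_J(t;H,V)$ is lower semicontinuous in $V\ge0$*.

Near a matrix at which $\lambda_l$ is exactly double, $\Delta_l$ is a manifold of codimension two. This is the source of the classical $\chi^2_2$ approximation. The matrices that act as a scalar on a given plane form a linear space of codimension $2d-2$, which gives the projection bound mentioned above.

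We shall use the tail functions

$$Q_2(t)=\mathsf P\{\chi_2^2>t\},\qquad Q_d(t)=\tfrac12\mathsf P\{\chi^2_{d-1}>t\}+\tfrac12\mathsf P\{\chi^2_d>t\},\quad d\ge3.$$

For $0<\alpha<1$ define $c_d(\alpha)$ by $Q_d(c_d(\alpha))=\alpha$. Both $Q_d(t)$ and $c_d(\alpha)$ increase with $d$.

## 3 Mixtures with varying concentrations

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent, with

$$X_j\sim\sum_{m=1}^Mp_j^mF_m .$$

The $n\times M$ matrix of concentrations $\mathbf p=(p_j^m)$ is known and may depend on $n$. The components $F=(F_1,\dots,F_M)$ are unknown, and $d$, $M$ are fixed. Put $\Gamma_n=\mathbf p^T\mathbf p$. The minimax weights of [16] are $(w_j^m)=\mathbf p\Gamma_n^{-1}$. They satisfy $\sum_jw_j^mp_j^{m'}=\mathbb 1\{m=m'\}$, and hence $\sum_jw_j^m=1$.

Fix a component $k$, with mean $\mu$ and covariance matrix $C=C(F)$. The estimators of [19] are

$$\hat\mu_n=\sum_jw_j^kX_j,\qquad \hat C_n=\sum_jw_j^kX_jX_j^T-\hat\mu_n\hat\mu_n^T .$$

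We call the design *regular* if $\Gamma_n/n$ has a nonsingular limit and the limits

$$a_{mm'}=\lim_{n\to\infty}n\sum_j(w_j^k)^2p_j^mp_j^{m'}$$

exist. Let $a_m=\sum_{m'}a_{mm'}$ and $\eta(x)=(x-\mu)(x-\mu)^T$, and let $\mathsf E_m$ denote expectation under $F_m$. The asymptotic covariance of $\hat C_n$ is the operator

$$V(F)=\lim_{n\to\infty} n\sum_j(w_j^k)^2\operatorname{Cov}\eta(X_j)=\sum_ma_m\mathsf E_m[\eta\otimes\eta]-\sum_{m,m'}a_{mm'}\mathsf E_m\eta\otimes\mathsf E_{m'}\eta \tag{2}$$

on $\mathbb S_d$. It is a polynomial in the $a_{mm'}$ and the component moments of order at most four. Substituting the prelimit values of $a_{mm'}$ and the weighted empirical moments gives the estimator $\hat V_n$ of [19, (12)].

For $q>4$ and $b<\infty$, let $\mathcal F=\mathcal F(q,b)$ consist of those $F$ for which $\max_m\mathsf E_m|X|^q\le b$ and all eigenvalues of $V(F)$ are at least $1/b$. We need the limit theorem of [19] along sequences of models.

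**Lemma 1.** Let the design be regular, $F^{(n)}\in\mathcal F$ and $V(F^{(n)})\to V$. Then, under $F^{(n)}$,

$$Z_n=\sqrt n\,(\hat C_n-C(F^{(n)}))\xrightarrow{\mathrm W}N(0,V),\qquad \hat V_n\to V\ \text{ in probability}.$$

**Proof.** Regularity gives $\max_{j,m}|w_j^m|=O(1/n)$. We have

$$Z_n=\sqrt n\sum_jw_j^k\big(\eta(X_j)-\mathsf E\,\eta(X_j)\big)-\sqrt n\,(\hat\mu_n-\mu)(\hat\mu_n-\mu)^T .$$

The last term is $O_P(n^{-1/2})$. The first term has covariance tending to $V$ and satisfies Lyapunov's condition with exponent $q/2$. The weighted empirical moments of order at most four are unbiased. They are consistent uniformly over $\mathcal F$ by the von Bahr–Esseen inequality with exponent $\min(q/4,2)$. This gives the convergence of $\hat V_n$. □

## 4 Geometry of the null set

The first lemma is a form of standard perturbation theory. It shows that distant eigenvalues can be ignored.

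**Lemma 2.** Let $H_n=\operatorname{diag}(D_n^+,K_n,D_n^-)\in\mathbb S_d$ have blocks of fixed sizes, the outer ones possibly empty. Assume that the eigenvalues of $D_n^\pm$ tend to $\pm\infty$ and $K_n\to K\in\mathbb S_r$, $r\ge2$. Let position $l$ be position $l'$ of the middle block, and let $\pi Y$ denote the middle block of $Y$.

(i) If $K+\pi B\in\Delta_{l'}\subset\mathbb S_r$, there are $B_n\to B$ with $H_n+B_n\in\Delta_l$.

(ii) If $Y_n\to Y$ and $V_n\to V>0$, then $\rho_l(H_n+Y_n;V_n)\to\rho_{l'}(K+\pi Y;\pi V\pi^*)$.

**Proof.** Let $Y_n\to Y$. By Weyl's inequality the $r$ middle eigenvalues of $H_n+Y_n$ are bounded and the others diverge. If $x_n$ is a unit eigenvector for a middle eigenvalue, then $H_nx_n$ is bounded, so the outer coordinates of $x_n$ tend to zero. Every limit point of an orthonormal system of these eigenvectors is therefore an eigenbasis of $K+\pi Y$. Hence

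$$g_l(H_n+Y_n)\to g_{l'}(K+\pi Y).$$

Together with (1) this proves (i). It also shows that limit points of sequences $B_n\in\Delta_l-H_n$ belong to $\{B:K+\pi B\in\Delta_{l'}\}$. So the distances in (ii) converge to the $\|\cdot\|_V$-distance from $Y$ to this set. Finally, $\min\{\|X\|_V:\pi X=X'\}=\|X'\|_{\pi V\pi^*}$. □

**Lemma 3.** Let $d\ge3$ and let $A:\mathbb R^d\to\mathbb S_d$ be an affine map. If $\lambda_l(A(y))$ is simple for all $|y|=1$, then it is simple for all $|y|\le1$.

**Proof.** Let $S$ be the unit sphere and $\mathbb P$ the projective space of lines through the origin in $\mathbb R^d$. Let $\varphi:S\to\mathbb P$ be the smooth map sending $y$ to the eigenline of $\lambda_l(A(y))$. For $u\in\mathbb P$ put

$$E_u=\{y\in\mathbb R^d:A(y)u\subseteq u\}.$$

This set is defined by $d-1$ affine equations, whose coefficients can locally be chosen continuous in $u$. So $E_u$ is empty or is an affine space of positive dimension. If it meets the unit ball, it meets $S$. Simplicity of $\lambda_l$ on $S$ implies that

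$$\varphi(y)=u\quad\text{or}\quad\varphi(y)\perp u\qquad\text{for each }y\in E_u\cap S. \tag{3}$$

We claim that the same alternative holds at all points of $E_u\cap S$. If this set is connected, the claim follows by continuity. Otherwise $E_u$ is a line that cuts $S$ at two points $y_0,y_1$. Suppose that $\varphi(y_0)=u$ and $\varphi(y_1)\perp u$.

The equations of $E_u$ then have full rank. So for all $u'$ near $u$, the set $E_{u'}$ is a line that cuts $S$ at two points $y_0',y_1'$ near $y_0,y_1$. By (3) and continuity, $\varphi(y_0')=u'$ and $\varphi(y_1')\perp u'$. Thus every $u'$ near $u$ has exactly one preimage under $\varphi$. By Sard's theorem one of them is a regular value, so $\varphi$ has degree one modulo 2 [17, §4]. But $S$ is simply connected, so $\varphi$ factors through the double covering $S\to\mathbb P$ and has degree zero modulo 2. This proves the claim.

It follows that the compact sets

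$$U_0=\varphi(S),\qquad U_1=\{u:\ u\perp\varphi(y)\text{ for some }y\in E_u\cap S\}$$

are disjoint. For $|y|\le1$ every eigenline of $A(y)$ lies in $U_0\cup U_1$. The lines of one eigenspace form a connected set, so they all lie in $U_0$ or all lie in $U_1$. Let $N(y)$ be the set of indices $i$ for which the lines of the eigenspace of $\lambda_i(A(y))$ lie in $U_0$.

If $y_n\to y$, ordered orthonormal eigenbases of $A(y_n)$ converge along subsequences to ordered eigenbases of $A(y)$. Since $U_0$ and $U_1$ are a positive distance apart, $N$ is locally constant on the ball. It equals $\{l\}$ on $S$, and hence everywhere. So no other index shares the eigenspace of $\lambda_l$. □

**Lemma 4.** Let $h\in C^2(\mathbb S_d)$, and let its restriction to $\Delta_l$ attain a minimum at $H$. Then:

(i) $\nabla h(H)=\gamma(ee^T-ff^T)$ for some $\gamma\ge0$ and orthonormal vectors $e,f$;

(ii) any subspace $W$ on which the quadratic form $h''(H)$ is negative definite has dimension at most $d$.

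**Proof.** We may assume that $H$ is diagonal with ordered entries and $\lambda_l(H)=0$. Let $r\ge2$ be the dimension of $\ker H$. Apply Lemma 2 with $H_n=nH$ and $K=0$, and put $\mathcal T=\{Y:\pi Y\in\Delta_{l'}\}$. For $Y\in\mathcal T$ there are $Y_n\to Y$ with $H+Y_n/n\in\Delta_l$. With $G=\nabla h(H)$, Taylor's formula gives

$$0\le n^{-1}\langle G,Y_n\rangle+\tfrac12n^{-2}h''(H)[Y_n,Y_n]+o(n^{-2}). \tag{4}$$

So $\langle G,Y\rangle\ge0$ on $\mathcal T$. The cone $\mathcal T$ contains the linear space of all $Y$ with scalar $\pi Y$. Hence $G$ vanishes outside the middle block and has zero trace.

*Case $r\ge3$.* The set $\Delta_{l'}$ contains all matrices $xx^T$ if $l'\ge2$, and all matrices $-xx^T$ if $l'=1$. So $G$ is semidefinite, and therefore $G=0$. By (4), $h''(H)$ is nonnegative on $\mathcal T$.

Suppose $\dim W\ge r$, and take an injective linear map $L:\mathbb R^r\to W$. The matrix $\pi Ly$ is zero at $y=0$, so Lemma 3 in $\mathbb S_r$ gives a unit vector $y$ with $\pi Ly\in\Delta_{l'}$. Then $Ly$ is a nonzero element of $W\cap\mathcal T$, a contradiction.

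*Case $r=2$.* Diagonalizing the middle block of $G$ gives (i), with $e,f\in\ker H$. Now $\mathcal T$ is a linear space of codimension two. Let $\theta_3,\dots,\theta_d$ be the nonzero eigenvalues of $H$, with orthonormal eigenvectors $v_3,\dots,v_d$.

Split $\mathbb R^d$ into $\ker H$ and its orthogonal complement. Each $Y\in\mathcal T$ can be written as $Y=X+[\Omega,H]$. Here $X$ is the block diagonal part of $Y$, and $\Omega$ is the skew-symmetric off-diagonal matrix with $v_i^T\Omega x=-v_i^TYx/\theta_i$ for $x\in\ker H$. The curve

$$H(s)=\exp(s\Omega)(H+sX)\exp(-s\Omega)$$

lies in $\Delta_l$ for small $|s|$. It has $H'(0)=Y$ and $H''(0)=2[\Omega,X]+[\Omega,[\Omega,H]]$. For $x\in\ker H$ this gives $x^TH''(0)x=2(\Omega x)^TH\Omega x$. The second derivative of $h(H(s))$ at zero is nonnegative, so

$$0\le h''(H)[Y,Y]+2\gamma\sum_{i=3}^d\frac{(v_i^TYe)^2-(v_i^TYf)^2}{\theta_i}.$$

Require $v_i^TYe=0$ when $\theta_i>0$, and $v_i^TYf=0$ when $\theta_i<0$. These $d-2$ linear conditions make the sum nonpositive. Thus $h''(H)$ is nonnegative on a subspace of codimension $d$, which proves (ii). □

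## 5 The least favorable distribution

**Theorem 1.** For every $d\ge2$, nonempty $J\subseteq\{1,\dots,d\}$ and $t>0$,

$$\sup_{H\in\Delta_J,\ V>0}P_J(t;H,V)=Q_d(t).$$

**Proof.** For $d=2$ the null set is a linear space of codimension two, and the statistic is $\chi^2_2$. Let $d\ge3$. Throughout, $\xi$ is a standard normal vector in $\mathbb R^d$, and $\mathcal R=\{(s,0,\dots,0):s\ge0\}$. Since $\operatorname{dist}^2(\xi,\mathcal R)=\min(\xi_1,0)^2+\xi_2^2+\dots+\xi_d^2$,

$$\mathsf P\{\operatorname{dist}^2(\xi,\mathcal R)>t\}=Q_d(t).$$

*Step 1: comparison with a ray.* Let a closed set $\mathcal N\subset\mathbb R^d$ contain the origin and meet every sphere centered there. We show that

$$\mathsf P\{\operatorname{dist}^2(\xi,\mathcal N)>t\}\le Q_d(t). \tag{5}$$

Condition on $|\xi|=R$. If $R^2\le t$, then $\xi$ is within distance $\sqrt t$ of both sets. If $R^2>t$, the points of the sphere within $\sqrt t$ of $\mathcal R$ form a cap of angular radius $\arcsin(\sqrt t/R)$. A ball of radius $\sqrt t$, centered at a point of $\mathcal N$ of norm $\sqrt{R^2-t}$, cuts out a cap of the same size. This proves (5).

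*Step 2: covariances of rank at most $d$.* Fix $V>0$ and $H\in\Delta_l$ with $l\in J$. As $\rho_J\le\rho_l$, it suffices to bound the tail of $\rho_l$. In Steps 2 and 3 we identify $(\mathbb S_d,\|\cdot\|_V)$ with a Euclidean space, in which $Z$ is standard normal. Norms, distances and traces refer to this structure.

Let $0<t'<t$. By mollifying the indicator of a neighborhood of $\Delta_l$, choose a smooth function $\psi$ with values in $[0,1]$ and bounded derivatives such that

$$\psi(x)=1\ \text{ if }\operatorname{dist}^2(x,\Delta_l)\le t',\qquad \psi(x)=0\ \text{ if }\operatorname{dist}^2(x,\Delta_l)>t.$$

Put $\Phi(a,\Sigma)=\mathsf E\,\psi(a+\Sigma^{1/2}Z)$.

Suppose $a\in\Delta_l$, $0\le\Sigma\le\mathrm{Id}$ and $\operatorname{rank}\Sigma\le d$. Then $\Sigma=LL^*$ for a linear contraction $L:\mathbb R^d\to\mathbb S_d$. The set $\mathcal N=\{y:a+Ly\in\Delta_l\}$ contains the origin. By Lemma 3 it meets every sphere centered there. Since $\operatorname{dist}(a+L\xi,\Delta_l)\le\operatorname{dist}(\xi,\mathcal N)$, (5) gives

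$$\Phi(a,\Sigma)\ge1-Q_d(t'). \tag{6}$$

*Step 3: reduction of the rank.* For $\varepsilon>0$ consider

$$\Psi(a,\Sigma)=\Phi(a,\Sigma)+\varepsilon\|a\|^2+2\varepsilon\operatorname{tr}\Sigma .$$

This function is continuous and coercive on the closed set $\Delta_l\times\{0\le\Sigma\le\mathrm{Id}\}$. So it attains its minimum there at some point $(a_*,\Sigma_*)$.

Let $v$ belong to the range of $\Sigma_*$. Then $\Sigma_s=\Sigma_*-s\,v\otimes v$ is admissible for small $s>0$. Expanding the identity $\Phi(a_*,\Sigma_*)=\mathsf E\,\Phi(a_*+\sqrt s\,\xi_1v,\Sigma_s)$ gives

$$\Phi(a_*,\Sigma_s)=\Phi(a_*,\Sigma_*)-\tfrac s2\Phi''_{aa}(a_*,\Sigma_*)[v,v]+o(s).$$

Minimality therefore implies $\Phi''_{aa}(a_*,\Sigma_*)[v,v]\le-4\varepsilon\|v\|^2$, and hence

$$\Psi''_{aa}(a_*,\Sigma_*)[v,v]\le-2\varepsilon\|v\|^2 .$$

So the Hessian of $\Psi(\cdot,\Sigma_*)$ at $a_*$ is negative definite on the range of $\Sigma_*$. By Lemma 4(ii), $\operatorname{rank}\Sigma_*\le d$. Now (6) yields

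$$\Psi(H,\mathrm{Id})\ge\Psi(a_*,\Sigma_*)\ge1-Q_d(t').$$

Letting $\varepsilon\to0$ gives $1-P_l(t;H,V)\ge\Phi(H,\mathrm{Id})\ge1-Q_d(t')$. Letting $t'\uparrow t$ proves the upper bound.

*Step 4: sharpness.* Choose $H\in\Delta_J$ with a double eigenvalue zero and distinct nonzero eigenvalues $\theta_3,\dots,\theta_d$. Let $e,f,v_3,\dots,v_d$ be a corresponding orthonormal eigenbasis. For $\delta>0$ and $y\in\mathbb R^d$ put

$$x_+(y)=\tfrac12\delta^3y_1e+\delta y_2f+\delta\sum_{\theta_i>0}y_iv_i,\qquad x_-(y)=\delta\sum_{\theta_i<0}y_iv_i,$$

$$L_\delta y=ex_+^T+x_+e^T+fx_-^T+x_-f^T. \tag{7}$$

Let $V_\delta=\operatorname{Cov}(L_\delta\xi)$ and $\mathcal N_\delta=\{y:H+L_\delta y\in\Delta_J\}$. Then $\rho_J(H+L_\delta\xi;V_\delta)=\operatorname{dist}(\xi,\mathcal N_\delta)$.

Let $y\in\mathcal N_\delta$ stay bounded as $\delta\to0$. Only the two eigenvalues near zero can coincide. Denote their common value by $\nu$. The Schur complement of $H+L_\delta y-\nu I$ on the span of $e,f$ must vanish. Its off-diagonal entry and the difference of its diagonal entries give

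$$y_2=0,\qquad \delta y_1=\sum_{i=3}^d\frac{y_i^2}{|\theta_i-\nu|}.$$

Hence all limit points of such $y$ lie in $\mathcal R$. Since $0\in\mathcal N_\delta$, the points of $\mathcal N_\delta$ nearest to $\xi$ are bounded. Thus $\liminf_{\delta\to0}\operatorname{dist}(\xi,\mathcal N_\delta)\ge\operatorname{dist}(\xi,\mathcal R)$, and Fatou's lemma gives

$$\liminf_{\delta\to0}P_J(t;H,V_\delta)\ge Q_d(t). \tag{8}$$

By lower semicontinuity, $V_\delta$ can be replaced by a nearby positive definite operator at an arbitrarily small loss. □

**Remark.** For $V$ proportional to the identity, $\chi_2^2$ is already an upper bound, by a standard comparison. Let $\lambda_i(H)=\lambda_{i+1}(H)$ and start a standard Brownian motion in $\mathbb S_d$ at $H$. By Dyson's equations [7], $x=(\lambda_i-\lambda_{i+1})/\sqrt2$ has unit diffusion coefficient and drift

$$\frac1{2x}-\frac x2\sum_{s\ne i,i+1}\frac1{(\lambda_i-\lambda_s)(\lambda_{i+1}-\lambda_s)}\le\frac1{2x}.$$

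So $x$ is dominated by a two-dimensional Bessel process started at zero. In a homogeneous Gaussian sample the limiting error on a cluster of eigenvalues has exactly such a covariance.

The critical distance $\sqrt{c_d(\alpha)}$ is at most $\sqrt d+\sqrt{2\log(1/\alpha)}$. The next theorem shows that the test detects alternatives at distance of order $\sqrt d$. In the worst case over $V$, no test improves this order.

**Theorem 2.** Let $d\ge2$, let $J$ be nonempty, and suppose that $H+Z$ is observed, where $Z\sim N(0,V)$ and $V$ is known.

(i) There is an absolute constant $\kappa$ such that, for all $H\in\mathbb S_d$, $V>0$ and $s>0$,

$$\mathsf P\big\{|\rho_J(H+Z;V)-\rho_J(H;V)|>\kappa\sqrt d+s\big\}\le e^{-s^2/2}.$$

(ii) For each $\beta\in(0,1)$ there are $V>0$ and $H$ with $\rho_J(H;V)\ge\beta\sqrt d/12$ such that every test of level $\alpha$ on $\Delta_J$ has power at most $\alpha+\beta$ at $H$.

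The proof is given in the Appendix.

## 6 Tests of simplicity for mixtures

We test the null hypothesis $C\in\Delta_J$ against the alternative that $\lambda_l(C)$ is simple for all $l\in J$. Put

$$T_{l;n}=n\rho_l^2(\hat C_n;\hat V_n),\qquad T_{J;n}=\min_{l\in J}T_{l;n}.$$

If $\hat V_n$ is not positive definite, set these statistics to zero.

By Lemma 2, only the eigenvalues close to $\lambda_l$ should count toward the degrees of freedom. Choose $\tau_n\to0$ with $\sqrt n\,\tau_n\to\infty$, and let

$$\hat r_l=\max\big(2,\ \#\{i:|\lambda_i(\hat C_n)-\lambda_l(\hat C_n)|\le\tau_n\}\big).$$

Such thresholds are used for tied eigenvalues in [12] and for moment inequalities in [2]. Following the intersection–union principle [4], we reject on the event

$$R_n=\{T_{l;n}>c_{\hat r_l}(\alpha)\text{ for all }l\in J\}.$$

**Theorem 3.** Assume that the design is regular. Let $\mathcal F_0=\{F\in\mathcal F(q,b):C(F)\in\Delta_J\}$, where $q>4$. Then:

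(i) $\limsup_{n}\sup_{F\in\mathcal F_0}\mathsf P_F\{T_{J;n}>t\}\le Q_d(t)$ for all $t>0$;

(ii) $\limsup_n\sup_{F\in\mathcal F_0}\mathsf P_F(R_n)\le\alpha$;

(iii) $\mathsf P_F(R_n)\to\alpha$ if $F\in\mathcal F_0$ and $C(F)$ has exactly $d-1$ distinct eigenvalues;

(iv) $\mathsf P_{F^{(n)}}(R_n)\to1$ if $F^{(n)}\in\mathcal F(q,b)$ and $\sqrt n\min_{l\in J}g_l(C(F^{(n)}))\to\infty$.

**Proof.** For (i) and (ii), take any sequence $F^{(n)}\in\mathcal F_0$ and put $C_n=C(F^{(n)})$. Every subsequence has a further subsequence along which:

- $C_n\in\Delta_l$ for a fixed $l\in J$;
- $V(F^{(n)})$ and ordered eigenbases of $C_n$ converge;
- each $\sqrt n(\lambda_i(C_n)-\lambda_l(C_n))$ converges in $[-\infty,\infty]$.

Let $r\ge2$ be the number of finite limits. In the eigenbasis of $C_n$, the matrices $H_n=\sqrt n(C_n-\lambda_l(C_n)I)$ satisfy the conditions of Lemma 2 with $K\in\Delta_{l'}\subset\mathbb S_r$. Let $V$ be the limiting covariance in these coordinates, and $Z\sim N(0,V)$. With probability tending to one, $T_{l;n}=\rho_l^2(H_n+Z_n;\hat V_n)$. Lemmas 1 and 2 and the extended continuous mapping theorem give

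$$T_{l;n}\xrightarrow{\mathrm W}\rho_{l'}^2(K+\pi Z;\pi V\pi^*). \tag{9}$$

By Theorem 1 in dimension $r$ and the continuity of $Q_r$,

$$\limsup_n\mathsf P\{T_{l;n}>t\}\le Q_r(t)\le Q_d(t).$$

This proves (i). By Weyl's inequality, $\mathsf P\{\hat r_l\ge r\}\to1$. Taking $t=c_r(\alpha)$ proves (ii).

For (iv), note that (1) gives $T_{l;n}\ge n\,g_l^2(\hat C_n)/(2\lambda_{\max}(\hat V_n))$ whenever $\hat V_n>0$. By Weyl's inequality the right side tends to infinity in probability. The critical values do not exceed $c_d(\alpha)$.

In (iii), the same bound makes $T_{l;n}$ diverge for each simple eigenvalue. For the two indices of the double eigenvalue, (9) holds jointly with the same $\chi^2_2$ variable as the limit, and $\mathsf P\{\hat r_l=2\}\to1$. □

The covariances in Step 4 of Theorem 1 may look artificial. They arise when the subpopulation of interest is rare and the others are concentrated far from it.

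**Theorem 4.** Let $d\ge3$, let $J$ be nonempty, and let $t,\beta>0$. There exist a regular design with $M=3$, $k=1$, nondegenerate Gaussian laws $F_2,F_3$ and a matrix $H'\in\Delta_J$ such that, with $F_1=N(0,I+H'/\sqrt n)$,

$$\liminf_{n\to\infty}\mathsf P\{T_{J;n}>t\}\ge Q_d(t)-\beta.$$

For large $n$ these models belong to one class $\mathcal F_0$.

**Proof.** By (8), choose $H$ and $\delta$ with $P_J(t;H,V_\delta)>Q_d(t)-\beta$. Let $\Sigma_\pm$ be the covariance matrices of the independent vectors $x_\pm(\xi)$ in (7). Put

$$F_2=N(Re,\ R^{-2}\Sigma_++R^{-4}I),\qquad F_3=N(Rf,\ R^{-2}\Sigma_-+R^{-4}I).$$

Under $F_2$ we have $X=Re+x/R$ with $x\sim N(0,\Sigma_++R^{-2}I)$, so

$$XX^T=R^2ee^T+ex^T+xe^T+R^{-2}xx^T .$$

The same expansion holds under $F_3$. Writing $\Lambda(G)$ for the covariance of $XX^T$ under a law $G$, we obtain $\Lambda(F_2)+\Lambda(F_3)\to V_\delta$ as $R\to\infty$.

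For $0<\varepsilon<1$, let the concentration vectors cycle through

$$(\varepsilon,1-\varepsilon,0),\quad(\varepsilon,0,1-\varepsilon),\quad(0,1,0),\quad(0,0,1).$$

This design is regular. The limits of $nw_j^1$ are $2/\varepsilon$ in the first two groups and $-2(1-\varepsilon)/\varepsilon$ in the last two. Indeed, these values satisfy the unbiasedness equations, and they lie in the column space of $\mathbf p$ because they are affine in $p_j^1$.

By (2), the operator $V$ corresponding to $F_1^0=N(0,I)$ satisfies

$$\varepsilon^2V=\sum_{m=2}^3\Big[\Lambda\big(\varepsilon F_1^0+(1-\varepsilon)F_m\big)+(1-\varepsilon)^2\Lambda(F_m)\Big].$$

So $V'=\varepsilon^2V/2$ is positive definite and tends to $\Lambda(F_2)+\Lambda(F_3)$ as $\varepsilon\to0$. Take $R$ large and then $\varepsilon$ small. By lower semicontinuity, $P_J(t;H,V')>Q_d(t)-\beta$.

Finally put $H'=\sqrt2\,H/\varepsilon$. The resulting models have bounded moments of each order, and their operators (2) tend to $V>0$. So they eventually lie in one class $\mathcal F_0$. By Lemma 1 and scaling,

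$$T_{J;n}\xrightarrow{\mathrm W}\rho_J^2(H+Z';V'),\qquad Z'\sim N(0,V').$$

The portmanteau theorem completes the proof. □

## 7 Numerical values

Table 1 compares the calibrations at $\alpha=0.05$. Its entries are values of chi-square distribution and quantile functions, and involve no simulation. The last column is $Q_d(5.99)$. By Theorems 3 and 4, it is the supremum, over regular designs and classes $\mathcal F$, of the asymptotic size of the test that uses the $\chi^2_2$ quantile.

**Table 1.** Critical values and worst-case size of the classical calibration

| $d$ | $c_d(0.05)$ | Projection bound, $\chi^2_{2d-2}$ | Size with the $\chi^2_2$ quantile |
|---|---|---|---|
| 2 | 5.99 | 5.99 | 0.050 |
| 3 | 7.05 | 9.49 | 0.081 |
| 5 | 10.37 | 15.51 | 0.253 |
| 10 | 17.67 | 28.87 | 0.778 |

## 8 Discussion

We found the least favorable distribution of the minimum distance statistic for a multiple eigenvalue. Under the conditions of Theorem 3 it gives a test of the simplicity assumption of [19] that needs no resampling. Theorem 1 does not use the mixture structure, so it also applies to other estimators of a symmetric matrix with a nonsingular Gaussian limit.

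Three questions remain.

1. Theorem 4 chooses the design as well as the components. For a given design the worst case may be smaller, and a critical value depending on $\hat V_n$ could gain power.

2. Computing $T_{l;n}$ is a nonconvex problem. A local minimum can overstate the statistic, and the level guarantee concerns the global minimum.

3. Theorems 1 and 2 hold in every dimension, but Theorem 3 keeps $d$ fixed. Growing dimension would require quantitative control of the normal approximation and of $\hat V_n$.

## A Appendix

**Proof of Theorem 2.** (i) Let

$$\Xi=\sup\frac{\langle G,Z\rangle}{\langle G,VG\rangle^{1/2}},$$

where $G=ee^T-ff^T$ and $e,f$ range over orthonormal pairs. The function $\phi(s)=\rho_J(H+sZ;V)$ is Lipschitz. Consider a point $s$ at which it is differentiable. If $\phi(s)=0$, then $\phi'(s)=0$.

Otherwise let $B\in\Delta_J$ be nearest to $H+sZ$. By Lemma 4(i), applied to the squared distance from $H+sZ$, the matrix $V^{-1}(H+sZ-B)$ is a positive multiple of some $G$ as above. The function $s'\mapsto\|H+s'Z-B\|_V$ majorizes $\phi$ and equals it at $s$. Hence $\phi'(s)=\langle G,Z\rangle/\langle G,VG\rangle^{1/2}$. Integration gives $|\phi(1)-\phi(0)|\le\Xi$.

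We have $\Xi=\sup_{u\in\mathcal U}\langle u,\zeta\rangle$, where $\zeta$ is standard normal and $\mathcal U$ consists of the unit vectors $V^{1/2}G/|V^{1/2}G|$. Whether a fixed point belongs to the half-space $\{\langle u,\cdot\rangle>0\}$ is determined by the sign of a quadratic polynomial in $(e,f)\in\mathbb R^{2d}$. By Warren's bound in the form given in [11], $N\ge2d$ such polynomials have at most $(8\mathrm eN/d)^{2d}$ sign patterns. So these half-spaces have VC dimension $v=O(d)$.

By [13], a family of sets of VC dimension $v$ whose pairwise symmetric differences have probability at least $\varepsilon$ has at most $\mathrm e(v+1)(2\mathrm e/\varepsilon)^v$ members. For the half-spaces with normals $u,u'$, the symmetric difference has Gaussian measure at least $|u-u'|/4$. Thus the metric entropy of $\mathcal U$ at scale $\varepsilon\le2$ is $O(d\log(4/\varepsilon))$, with an absolute constant. Dudley's inequality gives $\mathsf E\,\Xi\le\kappa\sqrt d$, and Gaussian concentration proves (i).

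(ii) Take $l\in J$. Changing the sign of all matrices if necessary, we may assume $r=l-1\ge(d-1)/2\ge d/4$. Let $D=\operatorname{diag}(2,4,\dots,2^r)$. For $Y\in\mathbb S_r$ put

$$H(Y)=\operatorname{diag}\big(D(I+Y)D,\ 0,-1,\dots,-(d-l)\big).$$

If $|Y|\le1/2$, the first block has one eigenvalue in each of the disjoint intervals $[4^i/2,\ 3\cdot4^i/2]$, $i=1,\dots,r$. So $H(Y)\notin\Delta_J$. On the other hand, $H(-uu^T)\in\Delta_l$ for every unit vector $u\in\mathbb R^r$.

Let $V_0$ be the covariance of $H(\sigma\zeta)$, where $\zeta$ is standard normal in $\mathbb S_r$ and $\sigma^{-2}=\beta^2r/4$. Then $\rho_J(H(0);V_0)\ge1/(2\sigma)$. By lower semicontinuity, for $V=V_0+\varepsilon\,\mathrm{Id}$ with small $\varepsilon>0$,

$$\rho_J(H(0);V)\ge1/(3\sigma)\ge\beta\sqrt d/12.$$

We finish with the usual second moment argument. Under $V_0$ the observation is equivalent to $Y+\sigma\zeta$. Compare $Y=0$ with the mixture of the null models $Y=-uu^T$ over uniform $u$. For an independent copy $u'$, the chi-square divergence of the mixture from the model $Y=0$ is

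$$\mathsf E\exp\big((u^Tu')^2/\sigma^2\big)-1\le(1-\beta^2/2)^{-1/2}-1\le\beta^2,$$

since the even moments of $u^Tu'$ do not exceed those of $N(0,1/r)$. The total variation distance is therefore at most $\beta$. Passing from $V_0$ to $V$ adds independent noise and cannot increase it. So a test of level $\alpha$ has power at most $\alpha+\beta$ at $H(0)$. □
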